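\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\done}{\begin{flushright}$\square$\end{flushright}}

\title{\bf Parametrized Bandits with Binary Rewards:\\ Optimal Regret up to an Additive Polylogarithmic Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandits with binary rewards in which every unit vector $u\in\R^n$ is an arm and succeeds with probability $f(u^\top z^*)$, where $f$ is the logistic function and $z^*$ is unknown. Jiang and Srikant bounded the regret of this problem by $O(\sqrt{n^3T})$, and later work found its order in $n$ and $T$ up to multiplicative factors. We determine the optimal regret up to an \emph{additive} polylogarithmic term. For an explicit function $\Gamma$, we give a policy which knows $T$, knows nothing about $z^*$, and has expected regret at most $\Gamma(\|z^*\|)\sqrt T+O(\log^7T)$ for every $z^*\ne0$. Conversely, every policy exceeds $\Gamma(\|z^*\|)\sqrt T$ by $\Omega(\log T)$ somewhere in any given open set of parameters. For norms above a critical value $S_c\approx1.54$, the minimax excess is exactly of order $\log T$.
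\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}

Consider a seller who can vary the attributes of a product continuously, and who sees only whether each customer buys. Offering the product that currently looks best says little about how to improve it. The seller must also offer variants, at some loss in sales. When the set of products is curved, the best compromise loses an amount of order $\sqrt T$ over $T$ customers.

Many policies attain this order, and their losses can still differ by a multiple of $\sqrt T$. Even a sharp leading constant leaves an unspecified term $o(\sqrt T)$. We ask for the optimal loss to within a power of $\log T$.

This accuracy calls for a new kind of policy. When preferences are weak, the cheapest information comes from very small variations, so exploration has to last for a nearly linear time. Throughout that time the variations are centered at an inaccurate estimate, which causes a further loss that is polynomial in $T$. We show that this loss can be recovered. Once a better estimate is available, all the earlier offers together form one half of a new experiment, whose cost has already been paid.

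\subsection{Model}

We use the infinite arm model of \cite{js}. Let $n\ge2$ and $d=n-1$. The arms are the unit vectors of $\R^n$, and $z^*\ne0$ is unknown. At timestep $t$ a possibly randomized policy pulls an arm $A_t$ and receives a Bernoulli reward of mean $f(A_t^\top z^*)$, where $f(y)=1/(1+e^{-y})$. The variance of this reward is $f'(A_t^\top z^*)$. The gap of an arm and the expected total regret are
$$\Delta_z(u)=f(\|z\|)-f(u^\top z),\qquad R_T(z)=E_z\sum_{t=1}^T\Delta_z(A_t).$$
Write $S=\|z^*\|$ and $u^*=z^*/S$. For a unit vector $c$ let $P_c=I-cc^\top$, and let $P_*=P_{u^*}$.

Up to a factor depending only on $S$, an arm with $u^\top u^*=x$ provides information about $u^*$ at the price
$$q(S,x)=\frac{f(S)-f(Sx)}{f'(Sx)(1-x^2)}\quad(-1<x<1),\qquad q(S,1)=\frac S2 .$$
Let $x^*(S)$ be the minimizer of $q(S,\cdot)$ and $\psi(S)$ the minimum, and define
$$\Gamma(S)=(n-1)\sqrt{\frac{2f'(S)\psi(S)}{S}} .$$
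Let $S_c\approx1.5434$ solve $S\tanh(S/2)=1$. We will see that $\Gamma(S)=(n-1)\sqrt{f'(S)}$ for $S\le S_c$, and that $\Gamma(S)$ is strictly smaller than this for $S>S_c$. The object of this paper is the \emph{excess} $R_T(z)-\Gamma(\|z\|)\sqrt T$.

Throughout, $\cZ$ is a compact subset of $\R^n\setminus\{0\}$ containing $z^*$. The constants in $O(\cdot)$, and a positive constant $\kappa$ which may change between occurrences, depend only on $n$ and $\cZ$. We assume that $T$ is large enough in terms of $n$ and $\cZ$.

\subsection{Prior Work}

Jiang and Srikant \cite{js} proposed the Two-Phase Algorithm, which alternates between a fixed basis of arms and the estimated best arm. They proved a regret of $O(\sqrt{n^3T})$ on the sphere, and a slightly superlogarithmic regret on finite arm sets. The asymptotics of finite arm sets are the subject of the theory of Graves and Lai \cite{gl}, and we consider only the sphere.

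For linear rewards on the sphere, Rusmevichientong and Tsitsiklis \cite{rt} established the order $n\sqrt T$. Zhang \textsl{et al.} \cite{zhc} obtained local minimax bounds on ellipsoids which match up to a universal factor. Gopalan \cite{gop} attained $O(n\sqrt T)$ on arbitrary compact arm sets.

For logistic rewards, Filippi \textsl{et al.} \cite{fil} and Faury \textsl{et al.} \cite{fau} analyzed optimistic policies. Abeille \textsl{et al.} \cite{afc} obtained the leading term $n\sqrt{f'(S)T}$, up to logarithmic factors, and a local lower bound of this form on the sphere. Lee \textsl{et al.} \cite{lyj} sharpened the confidence sets, and Perneczky \textsl{et al.} \cite{paj} gave variance-sensitive bounds for Thompson sampling. All of these results leave multiplicative gaps. Liu \textsl{et al.} \cite{liu} emphasized, for simple regret, that arms with low reward can be the informative ones.

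The closest result in accuracy that we know of is due to Gradina \cite{gra}. In a scalar control model with quadratic cost, he found the sharp coefficient of $\sqrt T$, and showed that a cap on the probing variance adds a logarithmic term to the Bayes regret. Our $\Gamma$ comes from the same balance between probing cost and estimation error. In his model only injected, centered probes carry information. In ours every pull does, so the lower bound must account for all of them and the policy must exploit them.

Several of our tools are classical. The lower bound uses a posterior form of the van Trees inequality \cite{gle}, an inequality applied to linear bandits in \cite{gb}. Logarithmic costs of locating a design point appear in Lai and Robbins \cite{lr}. Our update is a Kiefer--Wolfowitz step \cite{kw}, and comparing new data with pooled old data is the idea behind recursive residuals \cite{bde}. We control the resulting dependence by integration by parts in the manner of Stein \cite{ste}, after smoothing counts with uniform noise as in \cite{car}.

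\section{RECYCLING ALGORITHM}

This section describes a policy which we call the Recycling Algorithm. Theorem \ref{upper} bounds its excess by $O(\log^7T)$. Theorem \ref{upperlog} gives $O(\log T)$ for a simplified version when $S>S_c$. Theorem \ref{lower} shows that an excess of order $\log T$ is unavoidable.

Define
$$\chi(S,x)=\sqrt{\frac{2f'(S)q(S,x)}{S}},\qquad a(S,x)=f'(Sx)\sqrt{\frac{2Sq(S,x)}{f'(S)}},$$
so that $\Gamma(S)=d\min_x\chi(S,x)$. Let $\ell=\lceil\log T\rceil$. The schedule is
$$s_0=\ell^5,\qquad g_k=\min\Big\{s_{k-1},\ \frac{\sqrt T-s_{k-1}}2\Big\},\qquad s_k=s_{k-1}+g_k ,$$
and the number of epochs $K$ is the first index with $g_K<s_0$. The increments first double and then halve. Hence
\begin{equation}\label{sched}
K=O(\ell),\quad s_{k+1}\le2s_k,\quad g_{k+1}\ge\frac{g_k}2,\quad \sum_{i\le k}\sqrt{g_i}=O(\sqrt{s_k}),\quad 0<\sqrt T-s_{K-1}<2s_0 .
\end{equation}

A \emph{batch} $b$ consists of $N_b$ pulls of one arm $u_b$. Its outcome $Y_b$ is obtained by adding two independent uniform variables on $[-\frac12,\frac12]$ to the number of successes, and dividing by $N_b$. Each batch is given a \emph{mass} $m_b\le N_b$. In epoch $k$, the \emph{pool} is the set of all batches of earlier epochs, and
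$$M=\sum_{\rm pool}m_b,\qquad \bar u=\frac1M\sum_{\rm pool}m_bu_b .$$
The initial pulls and the calibration pulls below are not batches and never enter the pool. If an instruction is undefined, the policy pulls a fixed arm for the remaining time.

\begin{algorithm}[ht]
\caption{Recycling Algorithm}
\begin{algorithmic}[1]
\STATE Pull each standard basis vector $s_0$ times, and apply $f^{-1}$ to the success frequencies to get $\hat z$. Set $c_1=\hat z/\|\hat z\|$ and $\hat S_0=\|\hat z\|$.
\FOR{$k=1,\dots,K$ (Phase 1)}
\STATE Write $c=c_k$, $\tilde S=\hat S_{k-1}$, $p=P_c\bar u$ and $r_b(\sigma)=Y_b-f(\sigma u_b^\top c)$. Take an orthonormal basis $v_1,\dots,v_d$ of $c^\perp$ with $p=\|p\|v_1$, and let $v_0=v_1$. If $k=1$, take $p=0$ and $\gamma_0=0$, and omit probe $0$.
\STATE \emph{Probe $0$.} Play the \emph{counterweight}, a batch of size and mass $N_0=\lceil M/\ell\rceil$ at the arm $u_0$ with $P_cu_0=-Mp/N_0$ and $u_0^\top c>0$. Set $x_0=1$ and
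$$D_0=M\Big(1+\frac M{N_0}\Big)\|p\|^2,\quad a_0=a(\tilde S,1),\quad\gamma_0=a_0D_0,$$
$$Z_0(\sigma)=\|p\|\Big(\sum_{\rm pool}m_br_b(\sigma)-Mr_0(\sigma)\Big).$$
\STATE Set $x=\min\{x^*(\tilde S),1-\ell^4/s_k\}$, $\theta=\sqrt{1-x^2}$, $\gamma_1=g_k-\gamma_0$, and $\gamma_j=g_k$ for $j\ge2$.
\STATE \emph{Probes $j=1,\dots,d$.} Play two \emph{ring batches} at the arms $xc\pm\theta v_j$, each of size $N_j=\lceil\gamma_j/(2\theta^2a(\tilde S,x))\rceil$ and mass $N_jf'(\tilde S)/f'(\tilde Sx)$, with outcomes $Y_{j\pm}$. Set $x_j=x$ and
$$D_j=2N_j\theta^2,\quad a_j=\gamma_j/D_j,\quad Z_j(\sigma)=N_j\theta(Y_{j+}-Y_{j-}).$$
\STATE \emph{Calibration.} Pull $c$ a further $\lceil s_k\rceil$ times. Let $\hat S_k$ be $f^{-1}$ of the success frequency.
\STATE Let $c_{k+1}$ be the unit vector along $s_kc+J_k(\hat S_k)$, where
$$J_k(\sigma)=\sum_{j=0}^d\frac{a_jZ_j(\sigma)}{\sigma f'(\sigma x_j)}\,v_j .$$
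\ENDFOR
\STATE Pull $c_K$ until timestep $T$ (Phase 2).
\end{algorithmic}
\end{algorithm}

Probe $j$ contributes to $J_k$ an estimate of $\gamma_jv_jv_j^\top u^*$. Since
\begin{equation}\label{iso}
\sum_{j=0}^d\gamma_jv_jv_j^\top=g_kP_c ,
\end{equation}
the update moves the center a fraction $g_k/s_k$ of the way towards $u^*$.

The counterweight has two uses. It turns the displacement of the pool from the new center into a measurement, which replaces part of probe $1$. It also makes the pool mean after epoch $k$ parallel to $c_k$. Consequently, at the end, the pooled pulls are charged for the error of the final center in place of the errors of the early ones. The difficulty is that probe $0$ reuses the rewards which determined $c_k$. Lemma \ref{stein} deals with this dependence.

\section{ANALYSIS, RECYCLING ALGORITHM}

\subsection{Upper-bound Results}

After a lemma about $q$, the argument has four steps.
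\begin{itemize}
\item While the estimates are accurate, the algorithm is well defined and the pool acts like a single arm with a linear reward.
\item The estimates stay accurate with high probability.
\item The regret is the cost of the probes plus a multiple of the final squared error.
\item In expectation, the recycled noise acts like fresh noise.
\end{itemize}

\begin{lem}\label{price}
The minimizer $x^*(S)$ is unique, lies in $(0,1]$, and equals $1$ exactly when $S\le S_c$. For $S,S'$ in a compact subset of $(0,\infty)$, the functions $x^*$ and $\Gamma$ are Lipschitz, and
$$\chi(S,x^*(S'))-\frac{\Gamma(S)}d=O\big((S'-S)^2\big),\qquad \chi(S,1)-\frac{\Gamma(S)}d=O\big((1-x^*(S))^2\big).$$
Moreover, for $|x|\le1$ the quantity $\omega(S,x)=f(S)-f(Sx)-\psi(S)f'(Sx)(1-x^2)$ satisfies
$$\omega(S,x)\ge\kappa(1-x)(x-x^*(S))^2 .$$
On compact subsets of $(0,S_c)$ it satisfies $\omega(S,x)\ge\kappa(1-x)^2$.
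\end{lem}

Proof: Direct calculation gives
$$q(S,x)=\frac{2}{\cosh(S/2)}\cdot\frac{\sinh(S(1-x)/2)}{1-x}\cdot\cosh(Sx/2)\cdot\frac1{1+x}.$$
Thus $h=\log q$ is smooth, also at $x=1$. The last three factors are log-convex in $x$, and the last one gives $\partial_x^2h\ge1/4$. Also $\partial_xh(S,0)<0$ and $\partial_xh(S,1)=\frac12(S\tanh(S/2)-1)$. This proves the first sentence.

For $x=x^*(S)$ and $x'=x^*(S')$,
$$\tfrac18(x-x')^2\le h(S,x')-h(S,x)\le h(S,x')-h(S,x)+h(S',x)-h(S',x')=O(|S-S'|\,|x-x'|).$$
This gives the Lipschitz claims and the first estimate. The second is trivial if $x^*(S)=1$, and otherwise follows from $\partial_x\chi(S,x^*(S))=0$.

Finally, $\omega=(f(S)-f(Sx))(1-\psi/q)$ and $f(S)-f(Sx)\ge\kappa(1-x)$. By convexity, $\log(q/\psi)$ is at least $(x-x^*(S))^2/8$, and for $S<S_c$ it is at least $|\partial_xh(S,1)|(1-x)$. The two bounds on $\omega$ follow.
\done

Let $\lambda=Sf'(S)$ and $\rho_k=\ell/\sqrt{s_k}$. Let $\cH_k$ be the event that, for all $i\le k$, the estimates $c_i$ and $\hat S_{i-1}$ are defined and
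$$\|c_i-u^*\|\le\rho_i,\qquad|\hat S_{i-1}-S|\le\rho_i,\qquad\|c_i-c_{i-1}\|\le6\ell\sqrt{g_i}/s_i ,$$
the last condition being omitted for $i=1$. This event is determined before epoch $k$. Within epoch $k$ we write $s,g,\rho$ for $s_k,g_k,\rho_k$.

\begin{lem}\label{size}
On $\cH_k$, the probes of epoch $k$ are well defined, all batches have size at least $\kappa\ell^4$, and the epoch ends before timestep $T$. We have $\theta\ge\rho$, $D_j=O(g)$ for $j\ge1$, and
\begin{gather}
\|p\|=O(\ell\sqrt g/s),\quad M=O(s^2/\ell^4),\quad D_0=O(g/\ell),\quad 1-u_0^\top c=O(\ell^4/s),\label{sz1}\\
M(1-\bar u^\top c)+M(1-u_0^\top c)=O(s),\qquad M(1-x^*(S))^2=O(s).\label{sz2}
\end{gather}
\end{lem}

Proof: Let $\theta_i$ be the value of $\theta$ in epoch $i$. Then $\theta_i^2\ge\ell^4/s_i\ge\rho_i^2$, and the ring batches of that epoch have size $O(g_i/\theta_i^2)$. Epoch $1$ creates mass at least $\kappa\ell^5$. Each counterweight multiplies the mass by at most $1+2/\ell$, and $K=O(\ell)$. Therefore
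\begin{equation}\label{mass}
M=O\Big(\sum_{i<k}g_i/\theta_i^2\Big)=O(s^2/\ell^4).
\end{equation}
By construction $\bar u$ is a positive multiple of $c_{k-1}$, so $\|p\|\le\|c_k-c_{k-1}\|$. Since $M/N_0\le\ell$, we obtain (\ref{sz1}). In particular $\|P_cu_0\|<1$ and $\gamma_1\ge g/2$, so the probes are defined and have the stated sizes. Sizes and masses are comparable, so the number of pulls up to the end of the epoch is $O(s^2/\ell^4+\ell s)=o(T)$.

For a batch of epoch $i$ we have $1-u_b^\top c\le\|u_b-c_i\|^2+4\rho_i^2$. Hence the ring batches of epoch $i$ contribute $O(g_i)$ to $M(1-\bar u^\top c)$, and its counterweight contributes $O(g_i+s_i/\ell^3)$. The total is $O(s)$. Also $M(1-u_0^\top c)\le M\ell^2\|p\|^2=O(g)$.

Lastly, Lemma \ref{price} gives $1-x^*(S)\le\theta_i^2+O(\rho_i)=O(\theta_i)$ for each $i$. Combining this with (\ref{mass}) completes (\ref{sz2}).
\done

\begin{lem}\label{lin}
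On $\cH_k$, let $\mathcal I$ be a pair of ring batches, or the counterweight, of an epoch $i\le k$. Let $w$ be a unit vector with $\|w-u^*\|\le\rho_i$. Then, both for $\mu_b=N_b$ and for $\mu_b=m_b$,
$$\sum_{b\in\mathcal I}\mu_b\big[f(Su_b^\top w)-f(Su_b^\top c_i)\big]=\lambda\sum_{b\in\mathcal I}m_bu_b^\top(w-c_i)+O(\ell^3).$$
\end{lem}

Proof: For a pair, $u_b^\top w=x\,c_i^\top w\pm\theta v^\top w$, with $|v^\top w|\le2\rho_i$ and $1-c_i^\top w\le2\rho_i^2$. The terms linear in $v^\top w$ cancel. Each of $x$, $m_b/N_b$ and $f'(Sx)/f'(S)$ is $1+O(\theta^2)$, and $\rho_i\le\theta$. So both sums equal
$$-2\lambda N_b(1-c_i^\top w)+O(N_b\theta^2\rho_i^2),$$
and this error is $O(\ell^2)$.

For a counterweight, both $u_0^\top w$ and $u_0^\top c_i$ are $1-O(\ell^4/s_i)$, and $N_0=O(s_i^2/\ell^5)$. Linearizing $f$ at $S$ gives an error $O(N_0\ell^8/s_i^2)=O(\ell^3)$.
\done

Let $\varepsilon_b=Y_b-f(u_b^\top z^*)$. In epoch $k$ define the noise terms
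$$\xi=\sum_{\rm pool}m_b\varepsilon_b,\quad\zeta_0=\|p\|(\xi-M\varepsilon_0),\quad\zeta_j=N_j\theta(\varepsilon_{j+}-\varepsilon_{j-}),\quad\Xi_k=\sum_{j=0}^d\frac{a_j\zeta_j}{Sf'(Sx_j)}v_j .$$
Let $\nu_k$ be the deviation of the calibration frequency from its conditional mean, divided by $f'(S)$. The scaled error of the center is $W_k=s_{k-1}P_*c_k$.

Let $\cG$ be the event that every batch outcome, and every initial or calibration frequency, is within $3\sqrt{\ell/N}$ of its conditional mean, where $N$ is its number of pulls. Hoeffding's inequality gives $P(\cG^c)=O(\ell T^{-8})$.

\begin{lem}\label{step}
We have $\cG\subseteq\cH_K$. On $\cG$, for $k<K$,
$$\|W_{k+1}\|^2\le\|W_k\|^2+2W_k^\top\Xi_k+\|\Xi_k\|^2+\nu_kL_k+O(\ell^6),$$
where $L_k=2(W_k+P_*\Xi_k)^\top J_k'(S)$ is determined before the calibration of epoch $k$.
\end{lem}

Proof: On $\cG$ the initial estimate has error $O(\sqrt{\ell/s_0})$, so $\cH_1$ holds and $\|W_1\|=O(\sqrt{\ell s_0})$. Suppose that $\cG$ and $\cH_k$ hold.

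For $j\ge1$, the expansion $f(y+h)-f(y-h)=2hf'(y)+O(|h|^3)$ gives
\begin{equation}\label{ring}
Z_j(S)=D_jSf'(Sx_j)\,v_j^\top u^*+\zeta_j+O(g\|c-u^*\|^3).
\end{equation}
For probe $0$, apply Lemma \ref{lin} to the pool with $w=u^*$ and with $w=c$, and subtract. Apply it also to the new counterweight, multiplied by $M/N_0\le\ell$. This yields
$$Z_0(S)=\zeta_0+\|p\|\big[\lambda M(\bar u-u_0)^\top(u^*-c)+O(\ell^4)\big].$$
Now $\|p\|MP_c(\bar u-u_0)=D_0v_0$. The components of $M(\bar u-u_0)$ and of $u^*-c$ along $c$ are $O(s)$ and $O(\rho^2)$, respectively. Hence
\begin{equation}\label{pool}
Z_0(S)=D_0\lambda\,v_0^\top u^*+\zeta_0+O(\ell^5\sqrt g/s).
\end{equation}

The pool has $O(\ell)$ batches, so Cauchy--Schwarz gives
\begin{equation}\label{xi}
|\xi|+M|\varepsilon_0|=O(\ell\sqrt M)=O(s/\ell).
\end{equation}
It follows that every $\zeta_j$, and so $\Xi_k$, is $O(\sqrt{\ell g})$. Thus every $Z_j(S)$ is $O(\ell\sqrt g)$.

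Only $Z_0$ depends on $\sigma$. Its coefficients sum to zero, so we may replace $f(\sigma u_b^\top c)$ in it by $f(\sigma u_b^\top c)-f(\sigma)$. The first two $\sigma$-derivatives of this difference are $O(1-u_b^\top c)$. By (\ref{sz2}), those of $Z_0$ are $O(\|p\|s)=O(\ell\sqrt g)$. So $J_k'$ and $J_k''$ are $O(\ell\sqrt g)$ near $S$. Also
\begin{equation}\label{cal}
\hat S_k=S+\nu_k+O(\nu_k^2+\|c-u^*\|^2),\qquad\nu_k=O(\sqrt{\ell/s}).
\end{equation}
Combining (\ref{iso}), (\ref{ring}), (\ref{pool}) and (\ref{cal}),
\begin{equation}\label{J}
J_k(\hat S_k)=gP_cu^*+\Xi_k+\nu_kJ_k'(S)+O(\ell^5\sqrt g/s).
\end{equation}

Since $J_k\perp c$, the vector $sc+J_k(\hat S_k)$ has norm at least $s$. Moreover,
\begin{equation}\label{geo}
P_*(sc+gP_cu^*)=W_k+g(1-c^\top u^*)P_*c .
\end{equation}
Therefore
\begin{equation}\label{W}
\|W_{k+1}\|\le\big\|W_k+P_*\Xi_k+\nu_kP_*J_k'(S)\big\|+O(\ell^5\sqrt g/s).
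\end{equation}
As $s\ge\ell^5$, this is at most $\|W_k\|+O(\sqrt{\ell g})$, with a constant independent of $k$. By (\ref{sched}), $\|W_{k+1}\|=O(\sqrt{\ell s})$.

By (\ref{J}), $\|c_{k+1}-c_k\|\le2\ell\sqrt g/s\le6\ell\sqrt{g_{k+1}}/s_{k+1}$. In particular $c_{k+1}^\top u^*>0$, so $\|c_{k+1}-u^*\|=O(\sqrt{\ell/s})\le\rho_{k+1}$. Together with (\ref{cal}) this proves $\cH_{k+1}$ and closes the induction. Squaring (\ref{W}) gives the stated inequality.
\done

\begin{lem}\label{cost}
On $\cG$, with the inner sum referring to the probes of epoch $k$,
$$\sum_{t=1}^T\Delta_{z^*}(A_t)\le\sum_{k=1}^K\sum_{j}D_jf'(Sx_j)q(S,x_j)+\frac\lambda2\|W_K\|^2+O(\ell^7).$$
\end{lem}

Proof: The initial pulls cost $O(\ell^5)$, and each calibration costs $O(s\rho^2)=O(\ell^2)$. Let $B_k=\sum m_bu_b$, summed over the batches of epochs $1,\dots,k$, so that $B_k=\|B_k\|c_k$. By Lemma \ref{lin}, the batches of epoch $k$ cost
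$$\sum_bN_b\big[f(S)-f(Su_b^\top c_k)\big]+\lambda(B_k-B_{k-1})^\top(c_k-u^*)+O(\ell^3).$$
In the first sum, ring pair $j$ contributes exactly $D_jf'(Sx_j)q(S,x_j)$, and the counterweight contributes $\lambda M^2\|p\|^2/(2N_0)+O(\ell^3)$. Summation by parts gives
$$\sum_{k=1}^K(B_k-B_{k-1})^\top(c_k-u^*)=\|B_K\|(1-c_K^\top u^*)+\sum_{k=2}^K\|B_{k-1}\|(1-c_{k-1}^\top c_k).$$
Let $\alpha=O(\rho)$ be the angle between $c_{k-1}$ and $c_k$. Then $M\|p\|=\|B_{k-1}\|\sin\alpha$, and $0\le M-\|B_{k-1}\|=O(s)$ by (\ref{sz2}). Hence
$$\|B_{k-1}\|(1-\cos\alpha)=\tfrac12M\|p\|^2+O(s\alpha^2+M\alpha^4)=\tfrac12M\|p\|^2+O(\ell^2).$$
Multiplying by $\lambda$ and adding the counterweight's contribution gives $\lambda D_0/2+O(\ell^3)$. This is the term $j=0$, since $\lambda/2=f'(S)q(S,1)$.

Finally, $\|B_K\|$ is at most the number of Phase 1 pulls, and each Phase 2 pull costs $\lambda(1-c_K^\top u^*)+O(\rho_K^4)$. What remains is therefore at most
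$$\lambda T(1-c_K^\top u^*)+O(\ell^4)=\frac{\lambda T}{2s_{K-1}^2}\|W_K\|^2+O(\ell^4)=\frac\lambda2\|W_K\|^2+O(\ell^7),$$
by (\ref{sched}) and $\|W_K\|^2\le\ell^2\sqrt T$.
\done

\begin{lem}\label{stein}
For every $k\le K$,
$$E\Big[1_{\cH_k}\big(2W_k^\top\Xi_k+\|\Xi_k\|^2\big)\Big]=E\Big[1_{\cH_k}\sum_j\frac{a_j^2D_j}{S^2f'(Sx_j)}\Big]+O(\ell^5).$$
\end{lem}

Proof: Write $\Xi_k=\xi y+\Xi^{\rm new}$, where $y=a_0p/\lambda$. Given the past, $\Xi^{\rm new}$ is a sum of independent centered terms. For $j\ge1$ the variance of $\zeta_j$ is $D_jf'(Sx_j)+O(1+g\|c-u^*\|^2)$, because the first-order terms of the two arms cancel. The variance of $\|p\|M\varepsilon_0$ is $f'(S)M^2\|p\|^2/N_0+O(\ell^3)$. Put
$$\Phi_1=1_{\cH_k}W_k^\top y=O(\ell^2),\qquad\Phi_2=1_{\cH_k}\|y\|^2=O(\ell^2/s).$$
It remains to prove, for $k\ge2$, that
\begin{equation}\label{goal}
E[\Phi_1\xi]=O(\ell^5),\qquad E[\Phi_2\xi^2]=f'(S)E[\Phi_2M]+O(\ell^5).
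\end{equation}

The conditional density $\beta_b$ of $N_bY_b$ is the piecewise linear interpolation of the binomial probabilities. On $\cH_k$, the joint density of all data before epoch $k$ is $\prod_{\rm pool}N_b\beta_b(N_bY_b)$, multiplied by the probabilities of the initial and calibration counts. The number of factors is deterministic.

Add the same real number to all the $Y_b$. Every $Z_j$ computed before epoch $k$ is unchanged, because its coefficients sum to zero. By induction, so are all the centers, arms, sizes and masses, and hence $\cH_k$, $\Phi_1$ and $\Phi_2$. Along such a line, $\xi$ has derivative $M$, and the joint density is Lipschitz and compactly supported, with logarithmic derivative $-\Psi$, where
$$\Psi=-\sum_{\rm pool}N_b\frac{\beta_b'}{\beta_b}(N_bY_b).$$
Integrating by parts along each line gives the exact identities
\begin{equation}\label{ibp}
E[\Phi_1\Psi]=0,\qquad E[\Phi_2\xi\Psi]=E[\Phi_2M].
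\end{equation}

We now compare $\Psi$ with $\xi$. For a binomial law with parameters $N$ and $\alpha$, the ratio of the probabilities at $i+1$ and $i$ is
$$1+\frac{N\alpha-i-(1-\alpha)}{(i+1)(1-\alpha)} .$$
On $\cG$ the relevant $i$ satisfies $|i-N_b\alpha|=O(\sqrt{N_b\ell})$, and $N_b\ge\kappa\ell^4$. Thus $-(\beta_b'/\beta_b)(N_bY_b)=\varepsilon_b/f'(u_b^\top z^*)+O(\ell/N_b)$, and
$$f'(S)\Psi-\xi=\sum_{\rm pool}\Big(\frac{f'(S)}{f'(u_b^\top z^*)}-\frac{m_b}{N_b}\Big)N_b\varepsilon_b+O(\ell^2).$$
For a ring batch of epoch $i$ the parenthesis is $O(\theta_i\rho_i)$. Indeed, $u_b^\top z^*=Sx+O(\theta_i\rho_i)$, and the $\sigma$-derivative of $f'(\sigma)/f'(\sigma x)$ is $O(\theta_i^2)$. Such a batch contributes $O(\theta_i\rho_i\sqrt{N_b\ell})=O(\ell^2)$. For a counterweight the parenthesis is $O(\ell^4/s_i)$ and $N_b=O(s_i^2/\ell^5)$, which again gives $O(\ell^2)$. So on $\cG$,
$$f'(S)\Psi=\xi+O(\ell^3).$$

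Substituting this into (\ref{ibp}) and using (\ref{xi}) proves (\ref{goal}), provided that $\cG^c$ is negligible. Integration over each unit interval gives $\int|\beta_b'|^{3/2}\beta_b^{-1/2}\le4$, so $1_{\cH_k}\Psi$ has $L^{3/2}$ norm $O(\ell T)$. Also $|\xi|\le2M$ always, so $\Phi_1$ and $\Phi_2\xi$ are $O(\sqrt T)$. By H\"older's inequality, the contribution of $\cG^c$ is $O(\ell T^{3/2}P(\cG^c)^{1/3})=o(1)$.
\done

\begin{thm}\label{upper}
The Recycling Algorithm, whose only inputs are $n$ and $T$, satisfies
$$R_T(z^*)\le\Gamma(\|z^*\|)\sqrt T+O(\log^7T),$$
uniformly over $z^*$ in any compact subset of $\R^n\setminus\{0\}$.
\end{thm}

Proof: Sum the inequality of Lemma \ref{step} and insert it in Lemma \ref{cost}. On $\cH_k$, the terms belonging to epoch $k$ are always $O(T^2)$. When taking expectations we may therefore replace $1_{\cG}$ by $1_{\cH_k}$ in these terms, and ignore the regret on $\cG^c$, at a total cost of $o(1)$. We have $E[1_{\cH_k}\nu_kL_k]=0$. By Lemma \ref{stein},
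$$R_T(z^*)\le E\sum_{k=1}^K1_{\cH_k}\sum_j\Big[D_jf'(Sx_j)q(S,x_j)+\frac{\lambda a_j^2D_j}{2S^2f'(Sx_j)}\Big]+O(\ell^7).$$
Since $a_jD_j=\gamma_j$, the bracket equals
\begin{equation}\label{bal}
\gamma_j\,\chi(S,x_j)\cdot\frac12\Big(\frac{a(S,x_j)}{a_j}+\frac{a_j}{a(S,x_j)}\Big).
\end{equation}
Here $a_j/a(S,x_j)=1+O(|\tilde S-S|+1/g)$. The last factor in (\ref{bal}) has no first-order error, so it is $1+O(\rho^2+g^{-2})$.

For $j\ge1$, Lemma \ref{price} gives $\chi(S,x_j)=\Gamma(S)/d+O(\rho^2+\ell^4/s)$. For $j=0$, the same lemma and (\ref{sz2}) give
$$\gamma_0\big(\chi(S,1)-\Gamma(S)/d\big)=O\big(\ell\|p\|^2M(1-x^*(S))^2\big)=O(\ell^3).$$
As $\sum_j\gamma_j=dg_k$, epoch $k$ contributes at most $\Gamma(S)g_k+O(\ell^4)$. The theorem follows from $\sum_kg_k\le\sqrt T$.
\done

\begin{remark}
The bound of \cite{js} holds without knowledge of $T$. Restarting our policy with horizons $1,2,4,\dots$ gives $R_T(z^*)\le(2+\sqrt2)\Gamma(S)\sqrt T+O(\log^8T)$ at all times. Our optimality claims concern a known horizon.
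\end{remark}

\subsection{Refinement Above the Critical Norm}

When $S>S_c$, the best probes are at a positive distance from $u^*$. Phase 1 is then short, and no recycling is needed.

\begin{thm}\label{upperlog}
Let $\cZ\subset\{\|z\|>S_c\}$ be compact. Modify the algorithm by omitting probe $0$, taking $x=x^*(\tilde S)$, and taking $s_0=A\ell$ for a sufficiently large integer $A=A(n,\cZ)$. Then, uniformly over $z^*\in\cZ$,
$$R_T(z^*)\le\Gamma(\|z^*\|)\sqrt T+O(\log T).$$
\end{thm}

Proof: We replace the high-probability error bounds by moment bounds. Put
$$\eta_k=\|c_k-u^*\|+|\hat S_{k-1}-S|+|\nu_k|+\|\Xi_k\|/s_k,\qquad U_k=g_k\|c_k-u^*\|+\|\Xi_k\|.$$
Suppose that $\eta_k\le\tau$ for a small constant $\tau$. Then $\theta\ge\kappa$, and (\ref{ring}) shows that $J_k'$ and $J_k''$ are $O(U_k)$ near $S$. By (\ref{ring}), (\ref{cal}) and (\ref{geo}),
\begin{equation}\label{W2}
\|W_{k+1}\|\le\big\|W_k+P_*\Xi_k+\nu_kP_*J_k'(S)\big\|+O(U_k\eta_k^2).
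\end{equation}
For small $\tau$ this is at most $(1+g_k/(4s_k))\|W_k\|+2\|\Xi_k\|$, and $1+g_k/(4s_k)\le(s_k/s_{k-1})^{1/4}$. Set $\Xi_0=W_1$ and $g_0=s_0$. As long as $\eta_1,\dots,\eta_k\le\tau$, we obtain
$$\|W_{k+1}\|\le2\sum_{i=0}^k(s_k/s_i)^{1/4}\|\Xi_i\|,\qquad\text{while}\qquad\sum_{i=0}^k(s_k/s_i)^{1/4}\sqrt{g_i}=O(\sqrt{s_k}).$$
On $\cG$ we have $\|\Xi_i\|=O(\sqrt{\ell g_i})$. Each step of the center is $O(\tau)$, so $c_{k+1}^\top u^*>0$ and $\eta_{k+1}=O(\sqrt{\ell/s_k})$, with a constant independent of $A$. For large $A$, induction gives $\eta_k\le\tau$ for all $k$ on $\cG$.

The fourth moments of $\Xi_i$ and $\nu_i$ on $\cG$ are $O(g_i^2)$ and $O(s_i^{-2})$. So the last display and Minkowski's inequality also give
\begin{equation}\label{mom}
E[1_{\cG}\eta_k^4]=O(s_k^{-2}).
\end{equation}

Squaring (\ref{W2}) gives the inequality of Lemma \ref{step} with error $O(s_k^2\eta_k^4)$. Both $\Xi_k$ and $\nu_k$ are now conditionally centered. In place of $\cH_k$ we use the event that $\|c_i-u^*\|+|\hat S_{i-1}-S|\le\tau$ for all $i\le k$, which contains $\cG$. Up to errors $O(1+s_k\eta_k^2)$, calibration costs nothing, pair $j$ costs $D_jf'(Sx_j)q(S,x_j)$ by symmetry, $\zeta_j$ has variance $D_jf'(Sx_j)$, and (\ref{bal}) equals $g_k\Gamma(S)/d$. Phase 2 costs at most $\frac\lambda2\|W_K\|^2+O(\ell\sqrt T\eta_K^2+T\eta_K^4)$.

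By (\ref{mom}), the expected error is $O(1)$ in each of the $O(\ell)$ epochs, and $O(\ell)$ in Phase 2. The initial pulls and $E[1_{\cG}\|W_1\|^2]$ add $O(\ell)$.
\done

\section{ANALYSIS, ARBITRARY POLICIES}

Suppose that $\cZ$ has nonempty interior. Choose a closed cube $\cB\subseteq\cZ$, with center $z_0$ and half-width $w$, which does not meet $\{\|z\|=S_c\}$. We take it small enough that $z^\top z'>0$ for all $z,z'\in\cB$, and will shrink it once more in Lemma \ref{super}. It does not depend on $T$ or on the policy. Draw $z$ from the density on $\cB$ proportional to
$$\prod_{i=1}^n\cos^4\frac{\pi(z_i-z_{0,i})}{2w}.$$
The Hessian $\Lambda(z)$ of the negative logarithm of this density is positive semidefinite, and $E\tr\Lambda<\infty$.

Fix any policy. Let $E_t$ be conditional expectation given the policy's random seed and the first $t$ rewards, and write $u_z=z/\|z\|$. On $\cB$, the gap $\Delta_z(u)$ is comparable to $\|u-u_z\|^2$. We will bound the average excess
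$$\cE_T=E\big[R_T(z)-\Gamma(\|z\|)\sqrt T\big].$$

\subsection{Lower-bound Results}

The posterior density at time $t$ is $e^{-V}$, where
$$\nabla^2V=\Lambda(z)+\sum_{i\le t}f'(A_i^\top z)A_iA_i^\top .$$

\begin{lem}\label{post}
Let $\delta=z-E_tz$. For any vector $v$ and Lipschitz function $\varphi$, which may depend on the data,
\begin{gather}
(E_t\,\partial_v\varphi)^2\le E_t[\varphi^2]\;E_t[v^\top\nabla^2V\,v],\label{cr}\\
E_t\sum_{i\le t}(A_i^\top\delta)^2=O(1),\qquad E_t\|\delta\|^4=O\big((E_t\|\delta\|^2)^2\big).\label{conc}
\end{gather}
\end{lem}

Proof: The posterior density and its gradient vanish on the boundary of $\cB$. Integration by parts gives $E_t\partial_v\varphi=E_t[\varphi\,\partial_vV]$ and $E_t(\partial_vV)^2=E_t\partial_v^2V$. Cauchy--Schwarz then gives (\ref{cr}).

Similarly, $E_t[(\nabla V(z)-\nabla V(E_tz))^\top\delta]=n$. The integrand is at least $\kappa\sum_i(A_i^\top\delta)^2$, which proves the first part of (\ref{conc}). The second part follows from Borell's lemma \cite{bor}: under a log-concave law, the $L^4$ norm of a seminorm is at most an absolute constant times its $L^2$ norm.
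\done

From now on put
$$\bar z=E_Tz,\quad\delta=z-\bar z,\quad\mu=\|\bar z\|,\quad o=\bar z/\mu,\quad\bar R=E_T\sum_{t\le T}\Delta_z(A_t).$$
Let $\mathcal D$ be the event that $\bar R\le2\sqrt T\max_{z\in\cB}\Gamma(\|z\|)$.

\begin{lem}\label{main}
On $\mathcal D$ we have $E_T\|\delta\|^4=O(1/T)$. Moreover,
$$\cE_T+O(1)\ge E\Big[1_{\mathcal D}\sum_{t\le T}\omega(\mu,A_t^\top o)+\tfrac12\,1_{\mathcal D^c}\bar R\Big]\ge0 .$$
\end{lem}

Proof: On $\mathcal D^c$ we have $\bar R-E_T\Gamma(\|z\|)\sqrt T\ge\bar R/2$. Fix data in $\mathcal D$.

Let $\bar A=\frac1T\sum_tA_t$. By Jensen's inequality and (\ref{conc}),
$$E_T\|\bar A-u_z\|^2=O(T^{-1/2}),\qquad E_T(\bar A^\top\delta)^2=O(1/T).$$
In particular $\|\bar A\|\ge1/2$. For $c=\bar A/\|\bar A\|$, the first bound gives $\|P_c\bar z\|^2+E_T\|P_c\delta\|^2=E_T\|P_cz\|^2=O(T^{-1/2})$. Since $o^\top\delta=(o^\top c)c^\top\delta+(P_co)^\top\delta$, we obtain
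\begin{equation}\label{scale}
E_T\|\delta\|^2=O(T^{-1/2}),\qquad E_T\big[(o^\top\delta)^2+\|\delta\|^4\big]=O(1/T).
\end{equation}

Split $\Delta_z(u)$ into $f(\|z\|)-f(o^\top z)$ and $f(o^\top z)-f(u^\top z)$. Because $\|z\|-o^\top z=\|P_o\delta\|^2/(\|z\|+o^\top z)$, the first part is
$$\frac{f'(\mu)}{2\mu}\|P_o\delta\|^2+O\big((o^\top\delta)^2+\|\delta\|^4\big).$$
The second part is $\Delta_{\bar z}(u)$, plus a term linear in $\delta$, plus $O((o^\top\delta)^2+(u^\top\delta)^2)$. The linear term has posterior mean zero. Let $I_o=\sum_tf'(A_t^\top\bar z)\|P_oA_t\|^2$. By (\ref{conc}), (\ref{scale}) and the definition of $\omega$,
\begin{equation}\label{dec}
\bar R=\frac{Tf'(\mu)}{2\mu}E_T\|P_o\delta\|^2+\psi(\mu)I_o+\sum_t\omega(\mu,A_t^\top o)+O(1).
\end{equation}

Next, $\|P_oA_t\|\le\|A_t-u_z\|+O(\|\delta\|)$, so $\sum_t\|P_oA_t\|^2=O(\sqrt T)$. Also $E_Tf'(A_t^\top z)=f'(A_t^\top\bar z)+O(T^{-1/2})$, again because the linear term vanishes. Therefore
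$$I':=E_T\tr(P_o\nabla^2V)\le I_o+E_T\tr\Lambda+O(1).$$
Apply (\ref{cr}) with $\varphi=v^\top\delta$ to an orthonormal basis of $o^\perp$. By Cauchy--Schwarz, $E_T\|P_o\delta\|^2\ge d^2/I'$. Moreover,
$$\frac{Tf'(\mu)d^2}{2\mu I'}+\psi(\mu)I'\ge\Gamma(\mu)\sqrt T .$$
Finally, $E_T\big|\|z\|-\mu\big|=O(T^{-1/2})$ by (\ref{scale}), so $\Gamma(\mu)\sqrt T=E_T\Gamma(\|z\|)\sqrt T+O(1)$. Insert these bounds in (\ref{dec}) and take expectations.
\done

\begin{lem}\label{sub}
If $\cB\subset\{\|z\|<S_c\}$, then with $r_t=E\Delta_z(A_t)$,
$$\cE_T+O(1)\ge\kappa\sum_{t\le T}r_t^2\qquad\text{and}\qquad\sum_{t\le T}r_t^2\ge\kappa\log T .$$
\end{lem}

Proof: By Lemma \ref{price},
$$\Delta_z(u)^2=O\big(\|u-o\|^4+\|\delta\|^4\big)=O\big(\omega(\mu,u^\top o)+\|\delta\|^4\big).$$
Use this on $\mathcal D$, and use $\Delta_z^2\le\Delta_z$ on $\mathcal D^c$. Lemma \ref{main} and Jensen's inequality give the first claim.

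Lemma \ref{main} applied at horizon $t$ also shows that $r_1+\dots+r_t\ge\kappa\sqrt t$ for all $t$ above a constant. The second claim follows from Hardy's inequality,
$$\sum_{t\le T}r_t^2\ge\frac14\sum_{t\le T}\Big(\frac{r_1+\dots+r_t}{t}\Big)^2 .$$
\done

\begin{lem}\label{super}
If $\cB\subset\{\|z\|>S_c\}$ is small enough, then $\cE_T+O(1)\ge\kappa\log T$.
\end{lem}

Proof: Call an arm $u$ \emph{near} if $u^\top u_{z_0}>(1+x^*(\|z_0\|))/2$, and \emph{far} otherwise. Let $\varphi_u(z)=u^\top u_z-x^*(\|z\|)$ and $\mathcal C=\{u_z:z\in\cB\}$. For a small enough cube, the following hold throughout $\cB$.
\begin{itemize}
\item Near arms have $\varphi_u\ge\kappa$, and far arms have $1-u^\top u_z\ge\kappa$.
\item Arms with $u^\top u_{z_0}\le-1/2$ have $\varphi_u\le-\kappa$.
\item For every other far arm and every $c\in\mathcal C$, the direction $v=P_cu/\|P_cu\|$ satisfies $\partial_v\varphi_u\ge\kappa$ almost everywhere.
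\end{itemize}
For the last item, note that $\partial_v\varphi_u=u^\top P_{u_z}v/\|z\|+O(|v^\top u_z|)=\|P_cu\|/\|z\|+O(\|c-u_z\|)$, and that $\|P_cu\|$ is bounded below on these arms.

Let $F_t$ be the number of far pulls up to time $t$, and define
$$Q_t=\min_{c\in\mathcal C}\sum_{i\le t,\ A_i\ {\rm near}}\|A_i-c\|^2,\qquad L=\max_{t\le T}E_t\tr\Lambda .$$
The sequence $Q_t$ is nondecreasing. Doob's maximal inequality gives $P(L>y)=O(1/y)$, so $E\log(1+L)=O(1)$.

By Lemma \ref{price}, $\omega(\mu,u^\top o)$ is at least $\kappa\|u-o\|^2$ for near arms and at least $\kappa\varphi_u(\bar z)^2$ for far arms. On $\mathcal D$ we have $F_T=O(\sqrt T)$, so replacing $\bar z$ by $z$ in the far terms costs a constant factor and an additive $O(F_TE_T\|\delta\|^2)=O(1)$. On $\mathcal D^c$ we use $F_T+Q_T+\log T=O(\bar R)$. Lemma \ref{main} thus gives
\begin{equation}\label{far}
\cE_T+O(1)\ge\kappa E\Big[\sum_{t:\,A_t\ {\rm far}}\varphi_{A_t}(z)^2+Q_T+1_{\mathcal D^c}\log T\Big].
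\end{equation}

If $c$ attains $Q_t$ and $v\perp c$ is a unit vector, then
\begin{equation}\label{info}
E_t[v^\top\nabla^2V\,v]\le F_t+Q_T+L .
\end{equation}
Suppose that $A_t$ is the $i$th far pull. The last two items above, with (\ref{cr}) and (\ref{info}) at time $t-1$, give $E_{t-1}\varphi_{A_t}(z)^2\ge\kappa/(i+Q_T+L)$. Summing,
$$E\sum_{t:\,A_t\ {\rm far}}\varphi_{A_t}(z)^2\ge\kappa E\log\frac{1+F_T+Q_T+L}{1+Q_T+L}.$$
On $\mathcal D$, combining (\ref{cr}) for $\varphi=v^\top\delta$ with (\ref{scale}) and (\ref{info}) gives $F_T+Q_T+L\ge\kappa\sqrt T$. There the logarithm is at least $\frac12\log T-Q_T-\log(1+L)-O(1)$, and elsewhere it is nonnegative. Substitution in (\ref{far}) finishes the proof.
\done

\begin{thm}\label{lower}
Let $\cZ\subset\R^n\setminus\{0\}$ be compact with nonempty interior. There is $\kappa>0$ such that, for all large $T$, every policy, even one which knows $T$ and $\cZ$, satisfies
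$$\sup_{z\in\cZ}\big[R_T(z)-\Gamma(\|z\|)\sqrt T\big]\ge\kappa\log T .$$
\end{thm}

Proof: The supremum is at least $\cE_T$. One of Lemmas \ref{sub} and \ref{super} applies to $\cB$, and their constants do not depend on the policy.
\done

\begin{cor}\label{minimax}
For every such $\cZ$, the minimax excess
$$\inf_{\rm policies}\ \sup_{z\in\cZ}\big[R_T(z)-\Gamma(\|z\|)\sqrt T\big]$$
is $\Omega(\log T)$ and $O(\log^7T)$. It is $\Theta(\log T)$ if $\cZ\subset\{\|z\|>S_c\}$.
\end{cor}

Proof: Combine Theorems \ref{upper}, \ref{upperlog} and \ref{lower}.
\done

Our last result shows that the long Phase 1 of the Recycling Algorithm is necessary.

\begin{cor}
Let $\cB\subset\{\|z\|<S_c\}$, and let $N=o(T)$ be deterministic. A policy which commits to a single arm after timestep $N$ has $\cE_T\ge\kappa\min\{T/N,\sqrt T\}$ for large $T$.
\end{cor}

Proof: Let $c$ be the committed arm and $r=E\Delta_z(c)$. We may assume $r=O(T^{-1/2})$, since otherwise $\cE_T\ge\kappa\sqrt T$. Take a unit vector $v\perp c$ and apply (\ref{cr}) at time $N$ with $\varphi=v^\top z$. Taking square roots and expectations, and using Cauchy--Schwarz,
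$$1\le E(v^\top z)^2\cdot E\Big[\sum_{t\le N}\|A_t-c\|^2+\tr\Lambda\Big]=O\Big(r\sum_{t\le N}r_t+Nr^2+r\Big).$$
Hence $\sum_{t\le N}r_t\ge\kappa\sqrt T$, so $\sum_{t\le N}r_t^2\ge\kappa T/N$. Now apply Lemma \ref{sub}.
\done

\section{CONCLUSIONS}

For logistic rewards on the unit sphere, the optimal regret over a known horizon is $\Gamma(\|z^*\|)\sqrt T$ up to an additive polylogarithmic term, in the sense of Corollary \ref{minimax}. Above the critical norm that term is $\Theta(\log T)$. Below it, a policy with polylogarithmic excess cannot commit to one arm until time $T/\mathrm{polylog}(T)$.

Evaluating $q$ at $x=1$ and $x=0$ gives
$$\Gamma(S)\le(n-1)\sqrt{f'(S)}\,\min\{1,2/\sqrt S\}.$$
This may be compared with the coefficient $n^{3/2}$ of \cite{js} and the coefficient $n\sqrt{f'(S)}$, up to logarithms, of \cite{afc}. It also shows that the constant in a local lower bound of order $n\sqrt{f'(S)T}$ must depend on $S$.

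Three questions remain open. We conjecture that the minimax excess is $\Theta(\log T)$ below the critical norm as well; the exponent $7$ has not been optimized. Our remainders are for fixed $n$ and $\cZ$, and we have not determined how they depend on these, so the bounds say nothing new about short horizons. Finally, we do not know the corresponding expansion for policies which are not told the horizon.

\end{document}
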